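# Competing against Switching Strategies with Hints via a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization over the unit ball, hints that are weakly correlated with the costs reduce the regret from $\sqrt T$ to $\log T$. Bhaskara and Munagala (AISTATS 2023) showed that polylogarithmic regret is possible on every time interval at once, and hence against comparators that switch a few times. We give a one-page proof of their theorem that uses no external regret bound. It consists of one elementary inequality and an induction on one potential function. The algorithm has a closed form and does not need the time horizon, and the bound has $\log T$ in place of $\log^2 T$. A second application of the inequality removes the need to know the correlation of the hints, which answers a question from their paper.

## 1 Introduction

In online linear optimization (OLO) [15], a learner repeatedly picks a point in a convex set and then pays a linear cost chosen by an adversary. Over $T$ rounds, the worst-case regret against the best fixed point is of order $\sqrt T$. Much less is possible when the set is a ball and the learner sees a *hint* before each round. If every hint has correlation at least $\alpha$ with the coming cost, the regret is logarithmic in $T$ [10, 8], and this guarantee degrades gracefully when some hints are bad [3].

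Bhaskara and Munagala [5] extended this to comparators that change over time. Their main technical result bounds the regret on every interval by $O(\sqrt{1+B}\,\log^2 T/\alpha)$, where $B$ is the number of bad hints. Their proof, the only one we know of, has several layers. The costs are replaced by strongly convex surrogates, which are shown to be exp-concave. Gradient descent is analyzed on the surrogates, and two theorems of Hazan and Seshadhri [11] extend its guarantee to all intervals. Finally, since the exp-concavity parameter is not known in advance, copies of the construction are combined by a further algorithm. This suggests a question:

> Can the regret on all intervals be bounded directly, with no surrogate losses and no regret bounds for subroutines?

### 1.1 Our Results

We give such a proof for Theorems 1 and 2 of [5]. (That paper also has separate results on experts and bandits, which we do not revisit.) Let $R_{a:t}(u)$ be the regret against $u$ in rounds $a,\dots,t$. For a suitable learning rate $\eta$, we show that the potential

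$$\sum_{a}\ \max_{\|u\|\le 1}\ (1-\|u\|^2)\,e^{\eta R_{a:t}(u)}$$

grows only polynomially in $t$. Taking a logarithm then bounds the regret on every interval.

The idea is as follows. Let $\bar x$ be the average of the maximizers, weighted by the terms of the sum. If the learner plays $\bar x$ and the cost is $c$, the logarithm of the potential rises by at most $\eta^2\|c\|^2(1-\|\bar x\|^2)$. The factor $1-\|\bar x\|^2$ also measures how far the learner can step from $\bar x$ without leaving the ball. A step against a good hint therefore cancels the rise.

The complete proof is in Sections 3.1 and 3.2, and the rest of the paper is supplementary. The saving of a factor $\log T$ comes from keeping all starting times $a$, a trade-off already present in [11]. Keeping only logarithmically many gives the bound of [5] in time $O(d\log T)$ per round, compared with $O(d\log^2T)$ there (Section 3.3). Section 4 treats unknown $\alpha$.

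**Other Related Work.** Several ingredients are borrowed. The step against the hint is due to Bhaskara, Cutkosky, Kumar and Purohit [3], and we use it in exactly the form of [5]. The barrier $-\ln(1-\|u\|^2)$ behind our potential comes from work on linear bandits [1, 2]. For a similar barrier and a fixed comparator, Bubeck, Cesa-Bianchi and Kakade [7] gave an elementary regret bound whose second-order term vanishes at the boundary. Having one term per starting time, and pruning these terms, follows Hazan and Seshadhri [11]. Sums of exponentiated regrets are the potentials of Squint and MetaGrad [13, 14], and adding fresh weight in each round is the fixed-share idea [12]. Our contribution is the observation that the factor $1-\|\bar x\|^2$ survives the averaging over starting times. One step along the hint thus pays for learning both the comparator and the interval.

## 2 Preliminaries

**OLO with hints.** Let $\mathcal B$ be the closed Euclidean unit ball in $\mathbb R^d$. In round $t$, the learner sees a hint $h_t\in\mathcal B$, plays $x_t\in\mathcal B$, and then sees a cost $c_t\in\mathcal B$. Given $\alpha\in(0,1]$, the hint is *bad* if $\langle c_t,h_t\rangle<\alpha\|c_t\|^2$, and $B$ denotes the number of bad hints in rounds $1,\dots,T$. As in [5], set

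$$z_t=\max\bigl(0,\ \alpha\|c_t\|^2-\langle c_t,h_t\rangle\bigr),\qquad r_1=1,\qquad r_{t+1}=\sqrt{r_t^2+z_t}.$$

We have $z_t\le2$, and $z_t=0$ unless the hint is bad. Hence $r_t^2\le 2t$ and $r_{T+1}^2\le 1+2B$.

**Interval and switching regret.** The regret on the interval $[a,b]$ is the affine function

$$R_{a:b}(u)=\sum_{t=a}^b\langle c_t,x_t-u\rangle,$$

with $R_{a:a-1}=0$. A sequence $u_1,\dots,u_T$ has $L$ *switches* if $u_t\ne u_{t-1}$ for $L$ values of $t$.

## 3 Switching Regret via a Single Potential

Both of the following guarantees hold for Algorithm 1 below. It is deterministic, and its only parameter is $\alpha$.

**Theorem 1.** *For all costs and hints, and every sequence $u_1,\dots,u_T\in\mathcal B$ with at most $L$ switches,*

$$\sum_{t=1}^T\langle c_t,x_t-u_t\rangle\le 12\,(1+L)\,\frac{\ln(T+1)}{\alpha}\,r_{T+1}.$$

Since $r_{T+1}\le\sqrt{1+2B}$ and $r_{T+1}\le\sqrt3\,r_T$, this implies both forms of Theorem 1 of [5], where $\sqrt B$ is to be read as $\sqrt{1+B}$. We deduce it from the following strengthening of their Theorem 2.

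**Theorem 2.** *For all costs and hints, every interval $[a,b]$ and every $u\in\mathcal B$,*

$$R_{a:b}(u)\le 12\,\frac{\ln(b+1)}{\alpha}\,r_{b+1}.$$

### 3.1 The algorithm

For an affine function $f$ on $\mathbb R^d$, define

$$W(f)=\max_{u\in\mathcal B}\ (1-\|u\|^2)\,e^{f(u)}.$$

The maximum is positive, so it is attained at an interior point $y=y(f)$. Setting the gradient of the logarithm to zero gives

$$\nabla f=\frac{2y}{1-\|y\|^2},\qquad\text{that is,}\qquad y(f)=\frac{\nabla f}{1+\sqrt{1+\|\nabla f\|^2}}.\tag{1}$$

Note that $W(0)=1$, and that $W(f+\kappa)=e^{\kappa}W(f)$ for a constant $\kappa$.

**Algorithm 1** (OLO with hints). In round $t=1,2,\dots$:

1. Set $\eta_t=\alpha/(2r_t)$. For each $a\le t$, let $w_{t,a}=W(\eta_tR_{a:t-1})$ and $y_{t,a}=y(\eta_tR_{a:t-1})$.
2. Set $\Phi_t=\sum_{a\le t}w_{t,a}$ and $\bar x_t=\sum_{a\le t}w_{t,a}\,y_{t,a}/\Phi_t$.
3. Receive $h_t$ and play
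$$x_t=\bar x_t-\frac{1-\|\bar x_t\|^2}{2r_t}\,h_t .$$

Step 3 is the outer step of [5], and steps 1 and 2 replace their inner procedure. The point $x_t$ is feasible because $\bar x_t\in\mathcal B$, $r_t\ge1$, and

$$\|x\|+\tfrac12(1-\|x\|^2)=1-\tfrac12(1-\|x\|)^2\le1.\tag{2}$$

### 3.2 Bounding the potential

**Outline.** Lemma 3 bounds the change of one weight in one round. The bound is affine in $y$, so it can be averaged over starting times. Lemma 4 takes this average and uses the hint.

**Lemma 3.** *Let $f$ be affine, $y=y(f)$, $x\in\mathcal B$ and $\|g\|\le\frac12$. Then $f^+(u)=f(u)+\langle g,x-u\rangle$ satisfies*

$$\frac{W(f^+)}{W(f)}\le 1+\langle g,x-y\rangle+\|g\|^2\bigl(1+\|x\|^2-2\langle x,y\rangle\bigr).$$

*Proof.* Let $D=1-\|y\|^2$. By (1) and $1+s\le e^s$, every $u\in\mathcal B$ satisfies

$$\frac{1-\|u\|^2}{D}=1-\frac{2\langle y,u-y\rangle}{D}-\frac{\|u-y\|^2}{D}\le\exp\Bigl(f(y)-f(u)-\frac{\|u-y\|^2}{D}\Bigr).$$

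Multiply by $De^{f^+(u)}$, use $W(f)=De^{f(y)}$, and complete the square in $u-y$:

$$(1-\|u\|^2)\,e^{f^+(u)}\le W(f)\exp\Bigl(\langle g,x-u\rangle-\frac{\|u-y\|^2}{D}\Bigr)\le W(f)\,e^{s+v},$$

where $s=\langle g,x-y\rangle\in[-1,1]$ and $v=D\|g\|^2/4\in[0,\frac1{16}]$. The exponential has slope less than $4$ on $(-\infty,\frac{17}{16}]$, and $e^s\le1+s+s^2$ for $|s|\le 1$. Therefore

$$e^{s+v}\le 1+s+s^2+4v\le 1+s+\|g\|^2\bigl(\|x-y\|^2+1-\|y\|^2\bigr).$$

Expanding $\|x-y\|^2$ gives the claim. □

**Lemma 4.** *For all $t\ge1$, we have $\Phi_t\le t^2r_t^2$.*

*Proof.* We use induction, starting from $\Phi_1=1$. Let $D_t=1-\|\bar x_t\|^2$. By the definition of $x_t$,

$$\eta_tR_{a:t}(u)=\eta_tR_{a:t-1}(u)+\langle\eta_tc_t,\bar x_t-u\rangle-\frac{\eta_tD_t}{2r_t}\langle c_t,h_t\rangle .$$

The last term depends on neither $a$ nor $u$. Apply Lemma 3 with $f=\eta_tR_{a:t-1}$, $g=\eta_tc_t$ and $x=\bar x_t$, multiply by $w_{t,a}$, and sum over $a$. Since the weighted average of the $y_{t,a}$ is $\bar x_t$,

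$$\begin{aligned}
\sum_{a\le t}W(\eta_tR_{a:t})
&\le\Phi_t\,\bigl(1+\eta_t^2\|c_t\|^2D_t\bigr)\exp\Bigl(-\frac{\eta_tD_t}{2r_t}\langle c_t,h_t\rangle\Bigr)\\
&\le\Phi_t\exp\Bigl(\frac{\alpha D_t}{4r_t^2}\bigl(\alpha\|c_t\|^2-\langle c_t,h_t\rangle\bigr)\Bigr)\\
&\le\Phi_t\Bigl(1+\frac{z_t}{r_t^2}\Bigr)\ \le\ t^2r_{t+1}^2 .
\end{aligned}$$

The last line uses $\alpha D_t\le1$, the bound $e^{q/4}\le1+q$ for $q=z_t/r_t^2\in[0,2]$, and the induction hypothesis.

It remains to lower the learning rate and add the new starting time $t+1$, whose weight is $1$. As $0<\eta_{t+1}\le\eta_t$, we have $e^{\eta_{t+1}\rho}\le1+e^{\eta_t\rho}$ for every real $\rho$. So $w_{t+1,a}\le1+W(\eta_tR_{a:t})$ for $a\le t$, and

$$\Phi_{t+1}\le t^2r_{t+1}^2+t+1\le(t+1)^2r_{t+1}^2.\qquad\square$$

*Proof of Theorem 2.* The point $u'=\frac{b}{b+1}u$ satisfies $1-\|u'\|^2\ge\frac1{b+1}$ and $R_{a:b}(u')\ge R_{a:b}(u)-1$. Using it in the definition of $W$ shows that for every $\eta>0$,

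$$R_{a:b}(u)\le1+\frac1\eta\ln\bigl((b+1)\,W(\eta R_{a:b})\bigr).\tag{3}$$

Let $t=b+1\ge2$ and $\eta=\eta_t$. By Lemma 4, $W(\eta_tR_{a:b})=w_{t,a}\le\Phi_t\le2t^3$. Hence

$$R_{a:b}(u)\le1+\frac{2r_t}{\alpha}\ln(2t^4)\le\frac{12\,r_t\ln t}{\alpha}.\qquad\square$$

*Proof of Theorem 1.* Split $[1,T]$ into at most $L+1$ intervals on which $u_t$ is constant, and add the bounds of Theorem 2. □

### 3.3 Reducing the running time

Each $R_{a:t}$ is stored as a vector and a scalar, so round $t$ of Algorithm 1 takes time $O(dt)$. Dyadic pruning, in the style of [11] and [5, Appendix B.1], reduces this. Let $2^{\nu(a)}$ be the largest power of two dividing $a$, and restrict steps 1 and 2 to the starting times in

$$S_t=\{a:\ a\le t\le a+2^{\nu(a)}\}.$$

This set has at most one element for each value of $\nu$, so a round now takes time $O(d\log T)$.

Since $t\in S_t$ and $S_{t+1}\subseteq S_t\cup\{t+1\}$, the proof of Lemma 4 holds with its sums taken over $S_t$. The bound of Theorem 2 therefore holds whenever $a\in S_{b+1}$. Any interval $[a,b]$ splits into pieces $[a_j,a_{j+1}-1]$ of this kind, where $a_0=a$ and $a_{j+1}=\min(b+1,\,a_j+2^{\nu(a_j)})$. The value $\nu(a_j)$ strictly increases from each piece to the next, so there are at most $1+\log_2b$ pieces. The pruned algorithm thus has regret $O(r_{b+1}\log^2T/\alpha)$ on every interval $[a,b]$, as in [5].

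## 4 Switching Regret with Unknown Correlation

Bhaskara and Munagala ask whether $\alpha$ must be known. They also note that a switching regret of order $L+\sqrt{LB}$, for constant $\alpha$ and up to logarithms, is not excluded by their lower bounds. Lemma 3 settles both points when combined with the standard weighting for sleeping experts with several learning rates [6, 9, 13].

Fix $T\ge2$. Let $\mathcal C=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ and $\Lambda=\ln\bigl(T(T+1)|\mathcal C|^2\bigr)=O(\log T)$.

**Theorem 5.** *Algorithm 2 below, which is given only $T$, has the following guarantee. For every $\alpha\in(0,1]$, every $[a,b]\subseteq[1,T]$ and every $u\in\mathcal B$,*

$$R_{a:b}(u)\le\frac{33\Lambda}{\alpha}+12\sqrt{\frac{\Lambda Z}{\alpha}},\qquad\text{where } Z=\sum_{t=a}^bz_t .$$

*Consequently, its regret against any sequence with at most $L$ switches is*

$$O\left(\frac{(1+L)\log T}{\alpha}+\sqrt{\frac{(1+L)\,B\log T}{\alpha}}\right).$$

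Here $z_t$ and $B$ are defined with respect to the chosen $\alpha$. For $L=0$ and known $\alpha$, this rate appears in [4, Theorem 1].

**Algorithm 2** (unknown $\alpha$). Keep a weight $v_i$, initially $1$, for each triple $i=(a_i,\beta_i,\lambda_i)\in\{1,\dots,T\}\times\mathcal C\times\frac14\mathcal C$. Let $\eta_i=\beta_i\lambda_i/2\le\frac18$. In round $t$, use only the triples with $a_i\le t$:

1. Let $y_i=y(\eta_iR_{a_i:t-1})$ and $q_i(x)=1-\langle x,y_i\rangle$. Let $p$ be the probability vector with $p_i\propto\eta_iv_i$.
2. Receive $h_t$ and play a point $x_t\in\mathcal B$ satisfying $x_t=\sum_ip_i\bigl(y_i-\lambda_iq_i(x_t)h_t\bigr)$.
3. Receive $c_t$ and multiply $v_i$ by $1+m_i$, where $m_i=\eta_i\bigl\langle c_t,\ x_t-y_i+\lambda_iq_i(x_t)h_t\bigr\rangle$.

*Proof of Theorem 5.* We first check that step 2 is possible. Let $\bar x=\sum_ip_iy_i$ and $D=1-\|\bar x\|^2$. For $s\in[0,D/2]$, the point $\bar x-sh_t$ lies in $\mathcal B$ by (2). Since $0\le q_i\le2$ on $\mathcal B$, the affine function $\phi(s)=\sum_ip_i\lambda_iq_i(\bar x-sh_t)$ satisfies

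$$0\le\phi(s)\le\tfrac14\bigl(1-\langle\bar x-sh_t,\bar x\rangle\bigr)\le\tfrac14(D+s)\le D/2 .$$

So $\phi$ has a fixed point $s\in[0,D/2]$, and we take $x_t=\bar x-sh_t$.

We have $|m_i|\le\frac18\cdot\frac52<\frac12$, and step 2 ensures that $\sum_iv_im_i=0$. The weights therefore stay positive, and their total remains $T|\mathcal C|^2$.

Now fix $i=(a,\beta,\lambda)$ with $\beta\le\alpha$, and write $\eta=\eta_i$. For $t\ge a$, apply Lemma 3 with $g=\eta c_t$ and $x=x_t$. Since $1+\|x_t\|^2\le2$,

$$\begin{aligned}
\frac{W(\eta R_{a:t})}{W(\eta R_{a:t-1})}
&\le1+\eta\langle c_t,x_t-y_i\rangle+2\eta^2\|c_t\|^2q_i(x_t)\\
&=1+m_i+\eta\lambda\,q_i(x_t)\bigl(\beta\|c_t\|^2-\langle c_t,h_t\rangle\bigr)\\
&\le1+m_i+2\eta\lambda z_t\ \le\ (1+m_i)\,e^{4\eta\lambda z_t}.
\end{aligned}$$

The product of the factors $1+m_i$ over rounds $a,\dots,b$ is the weight $v_i$ after round $b$. Hence $W(\eta R_{a:b})\le T|\mathcal C|^2e^{4\eta\lambda Z}$. Inequality (3), which holds for any algorithm, gives

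$$R_{a:b}(u)\le1+\frac{2\Lambda}{\beta\lambda}+4\lambda Z.\tag{4}$$

If $\alpha<1/T$, the claim follows from $R_{a:b}(u)\le2T$. Otherwise choose $\beta\in(\alpha/2,\alpha]$. Let $\lambda^*=\min\bigl(\frac14,\sqrt{\Lambda/(\alpha Z)}\bigr)$, with $\lambda^*=\frac14$ if $Z=0$. Since $Z\le2T$ and $\Lambda\ge1$, we have $\lambda^*\ge\frac1{4T}$, so we can choose $\lambda\in(\lambda^*/2,\lambda^*]$. The right side of (4) is then at most $1+32\Lambda/\alpha+12\sqrt{\Lambda Z/\alpha}$, which proves the interval bound.

For the switching bound, sum over the at most $L+1$ intervals on which the comparator is constant. Their values of $Z$ total at most $2B$, and the Cauchy–Schwarz inequality finishes the proof. □

## 5 Conclusion

On the unit ball, logarithmic regret on all intervals follows from one cancellation. The growth of the potential and the room available for following the hint are both proportional to $1-\|\bar x_t\|^2$. With all hints good, we obtain regret $O(\log T/\alpha)$ per interval in time $O(dT)$ per round, or $O(\log^2T/\alpha)$ in time $O(d\log T)$. We do not know whether the first bound can be achieved with the second running time.
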